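\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Adam}{{\scshape Adam}\xspace}
\newcommand{\ADana}{{\scshape ADana}\xspace}

\title{A Short Proof that Logarithmic-time Momentum\\ Diverges under Sparse Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logarithmic-time schedules give \Adam a momentum buffer whose memory grows during training. Can some second-moment schedule $\beta_2$ keep this method stable when gradients arrive with small probability $p$? Ferbach, Paquette, Gidel, Everett and Paquette showed that no monotone schedule can.

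We give a direct proof from one observation: every moving average of Bernoulli$(p)$ variables, started at zero, has mean at most $p$. Union bounds and Markov's inequality do the rest. The proof needs neither monotonicity nor a subsequence. It shows that, for small $\epsilon$, the iterate travels a distance of order at least $p^{-1/2}$ between the first two nonzero gradients. This rate is sharp.
\end{abstract}

\section{Introduction}

Some parameters of a language model, such as the embeddings of rare tokens, seldom receive a gradient. Momentum keeps moving them in the meantime. Ferbach et al.~\cite{ferbach} study this effect for \Adam \cite{adam} with the \emph{logarithmic-time} schedule $\beta_1(t)\approx 1-\delta/t$, which underlies their optimizer \ADana. Their main theorem is the following \cite[Thm.~L.1, restated as Thm.~P.3]{ferbach}.

\begin{tcolorbox}[colback=gray!5,colframe=gray!50,boxrule=0.5pt]
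\textbf{Divergence theorem (informal).} With log-time $\beta_1$ and any monotone $\beta_2$, the distance that \Adam travels between two nonzero gradients is unbounded as the arrival probability $p$ and the stability constant $\epsilon$ tend to zero.
\end{tcolorbox}

Their proof, the only one we know, is by contradiction. It takes a distributional limit of the arrival times and assumes that the distance is bounded. It then uses monotonicity to deduce $1-\beta_2(t)\le C\log t/t$, and substitutes this estimate back into the update.

We show that \textbf{no analysis of the schedule $\beta_2$ is needed}. Our proof (Sec.~\ref{sec:proof}) divides one estimate by another:
\begin{enumerate}
\item \textit{Numerator.} After a first gradient of size one, the momentum stays above a constant multiple of $p$ for order $1/p$ steps.
\item \textit{Denominator.} The second moment is $O(p)$ on half of these steps, because its weights sum to at most one.
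\end{enumerate}
This proves the theorem for \textbf{every schedule $\beta_2$}, along the full limit $p\to0$, with the \textbf{sharp rate $p^{-1/2}$}.

\paragraph{Related Work.}
The model and the idea of examining the first gap between gradients come from \cite{ferbach}. So does the observation that the momentum sums to order one over this gap. The mean of \Adam's second moment already appears in the bias correction of Kingma and Ba~\cite{adam}, and its proportionality to token frequency is studied in \cite{coupled}. Our contribution is to use this mean in place of the analysis of $\beta_2$. The Cauchy--Schwarz step in our upper bound is standard; see, e.g., Xie and Li~\cite{xie}.

Reddi et al.~\cite{reddi} construct convex problems on which \Adam fails to converge, and Zhou et al.~\cite{adashift} explain such failures through the accumulated effect of each gradient. More recently, Kim~\cite{kim} shows that rare large gradients can slow \Adam by inflating its denominator. Everett and Paquette~\cite{everett} analyze non-adaptive momentum under sparse updates in high dimensions.

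\section{Sparse Gradient Set-up}
\label{sec:setup}

Fix $\delta>0$, $h\ge0$ and a deterministic sequence $\beta_2(t)\in(0,1)$. Let $\beta_1(t)=1-\delta/(t+h)$; the shift $h$ covers the different conventions in \cite{ferbach}. Starting from a fixed $\theta_1\in\R^d$ and $m_0=v_0=0$, \Adam performs, for $t\ge1$,
\begin{align*}
\text{\emph{(1st mom.)}}\quad & m_t=\beta_1(t)m_{t-1}+(1-\beta_1(t))g_t,\\
\text{\emph{(2nd mom.)}}\quad & v_t=\beta_2(t)v_{t-1}+(1-\beta_2(t))g_t^2,\\
\text{\emph{(param.)}}\quad & \theta_{t+1}=\theta_t-\gamma Y_t,\qquad Y_t=\frac{m_t}{\sqrt{v_t}+\epsilon}.
\end{align*}
Here $\gamma>0$, $\epsilon\ge0$, operations are entry-wise, and $0/0=0$. We write $\|\cdot\|$ for the maximum norm, so our lower bounds also hold in the Euclidean norm.

\paragraph{Gradients.}
Let $g_t=B_tG_t$, where $B_t\sim\operatorname{Bernoulli}(p)$ is independent of the pair consisting of $G_t$ and the past. We treat both models of \cite{ferbach}.
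\begin{itemize}
\item \textit{Oracle model.} $G_t\sim\mathcal O(\theta_t)$ is a fresh draw from a stochastic gradient oracle. Put $\rho=\Pr(G_1\neq0)$. We assume $\rho>0$, since otherwise no nonzero gradient ever occurs.
\item \textit{Independent model.} The $G_t$ are independent, with laws that do not depend on $p$ or $\epsilon$. As in \cite{ferbach}, the gradient is nonzero exactly when $B_t=1$. Put $\rho=1$.
\end{itemize}
We will not need unbiasedness or any moment assumption.

\paragraph{Gaps.}
Let $T_1<T_2<\cdots$ be the times at which $g_t\neq0$, and set
\[
X=g_{T_1},\qquad Z_j=\sum_{T_j\le t<T_{j+1}}Y_t .
\]
If a gap never ends, each coordinate of its sum has terms that are eventually of one sign, and we allow an infinite value. The iterate does not move before $T_1$. Hence $T_1$ is geometric with mean $1/(\rho p)$, and the law of $X$ does not depend on $\epsilon$. In the oracle model it does not depend on $p$ either.

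\paragraph{The statement to be proved.}
For $\delta>1$ and monotone $\beta_2$, the theorem of \cite{ferbach} asserts that
\[
\limsup_{p\to0}\ \sup_{j\ge1,\,\epsilon>0}\E\|Z_j\|=\infty,
\]
and that a quantity denoted there by $Z_2$ diverges in probability along a subsequence of $p\to0$. Their proof writes this quantity out as the sum over $T_1\le t<T_2$, which is our $Z_1$, and sends $\epsilon\to0$ first. Appendix~\ref{app:later} treats the sum over $T_2\le t<T_3$. It also diverges for i.i.d.\ gradients, but need not diverge in general.

\section{Building the Lower Bound}

\begin{theorem}[Divergence for every $\beta_2$]
\label{thm:main}
For each $\eta\in(0,1)$ there is $c=c(\delta,\rho,\eta)>0$ such that, for every schedule $\beta_2$, every $\epsilon\ge0$ and every $p\le\eta/(2\delta+h)$,
\begin{equation}
\label{eq:main}
\Pr\left(\|Z_1\|\ge\frac{c}{\sqrt p+\epsilon/\|X\|}\right)\ge1-4\eta .
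\end{equation}
Consequently, there are $\epsilon_p>0$ such that, for any choice of $\epsilon\in[0,\epsilon_p]$,
\[
\liminf_{p\to0}\sqrt p\;\E\|Z_1\|>0
\qquad\text{and}\qquad
\|Z_1\|\to\infty\ \text{ in probability as }p\to0 .
\]
In the oracle model, the second conclusion holds as $(p,\epsilon)\to(0,0)$ in any manner.
\end{theorem}

The conclusion passes to the iterates. It also passes to \ADana, whose parameter update we write as
\begin{equation}
\label{eq:adana}
\theta_{t+1}=(1-\lambda(t))\theta_t-\gamma\,\frac{g_t+\alpha(t)m_t}{\sqrt{v_t}+\epsilon},
\qquad \alpha(t)\ge\alpha_0>0,\quad 0\le\lambda(t)\le\frac{\omega}{t}.
\end{equation}

\begin{corollary}[Divergence of the iterates]
\label{cor:iterates}
Suppose the oracle is nonzero with probability at least $\rho>0$ at every point. Let $\epsilon$ be zero, or sufficiently small in terms of $p$. For both \Adam and \ADana, and every $\beta_2$, the point $\theta_{T_2}$ at which the second nonzero gradient is drawn satisfies $\|\theta_{T_2}\|\to\infty$ in probability as $p\to0$.
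\end{corollary}

We prove Theorem~\ref{thm:main} here. The other proofs for this section are in Appendix~\ref{app:proofs}.

\subsection{Intuition: Averaging a Sparse Signal}

Feed the mask $B_t$ itself into the second-moment recursion:
\[
u_0=0,\qquad u_t=\beta_2(t)u_{t-1}+(1-\beta_2(t))B_t .
\]
Each step is a convex combination, so by induction
\begin{equation}
\label{eq:mean}
\boxed{u_t\ge0\quad\text{and}\quad\E u_t\le p\quad\text{for all }t.}
\end{equation}
Until time $T_2$, the buffer $v_t$ is at most $X^2u_t$. We therefore expect about $1/p$ updates, each of size at least about $p/\sqrt p$, all in the same direction.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

Let $k=\lceil\eta/p\rceil\ge2\delta+h$ and $L=\lceil1/(\rho\eta^2)\rceil$. Each of the four events
\begin{equation}
\label{eq:events}
T_1\ge k,\qquad T_2-T_1\ge k,\qquad T_1\le Lk,\qquad \sum_{t\le2Lk}u_t\le\frac{2Lkp}{\eta}
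\end{equation}
fails with probability at most $\eta$. For the first two, a union bound over $k-1$ fresh masks gives $(k-1)p\le\eta$. For the last two, apply Markov's inequality with $\E T_1\le1/(\rho p)$ and with \eqref{eq:mean}.

Suppose all four hold. Work in a coordinate where $|X|$ equals $x=\|X\|$, and by symmetry take this entry of $X$ to be positive. Then $m_t>0$ throughout the first gap. The $k$ times $T_1\le t<T_1+k$ lie in this gap and in $[k,2Lk]$. At all of them,
\[
m_t=\frac{\delta x}{T_1+h}\prod_{r=T_1+1}^{t}\beta_1(r)
\ \ge\ \frac{\delta x}{2Lk}\Big(1-\frac\delta k\Big)^{k}
\ \ge\ \frac{\delta e^{-2\delta}x}{2Lk},
\]
since $1-y\ge e^{-2y}$ on $[0,\frac12]$. By the fourth event, at least half of them have $u_t\le4Lp/\eta$. Also $v_t\le x^2u_t$, because $g_s^2\le x^2B_s$ for all $s<T_2$. Keeping only these terms of $Z_1$,
\[
\|Z_1\|\ \ge\ \frac k2\cdot\frac{\delta e^{-2\delta}x}{2Lk}\cdot\frac{1}{x\sqrt{4Lp/\eta}+\epsilon}
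\ \ge\ \frac{c}{\sqrt p+\epsilon/x},
\qquad c=\frac{\delta e^{-2\delta}\sqrt\eta}{(4L)^{3/2}} .
\]
This is \eqref{eq:main}.

Now choose $\epsilon_p>0$ with $\Pr(\|X\|<\epsilon_p/\sqrt p)\le p$. For $\epsilon\le\epsilon_p$, we get $\|Z_1\|\ge c/(2\sqrt p)$ with probability at least $1-4\eta-p$. Taking $\eta=1/8$ gives the bound on the mean, and taking $\eta$ arbitrarily small gives divergence in probability. In the oracle model $X\neq0$ has a fixed law, so the last claim follows directly from \eqref{eq:main}. \qed

\subsection{Sharpness: No Schedule Improves on the Rate of $\beta_2=\beta_1$}

Ferbach et al.\ give an $O(p^{-1/2})$ upper bound for equal log-time schedules \cite[Thm.~L.4]{ferbach}. We include an explicit version, so that sharpness can also be checked from this paper alone.

\begin{proposition}[Matching upper bound]
\label{prop:upper}
Let $\beta_1(t)=\beta_2(t)=1-\delta/(t+\delta)$ with $\delta\ge1$, and suppose every $G_t$ is almost surely nonzero. Then $\E\|Z_j\|\le2\sqrt{\delta/p}$ for all $j$, $p$ and $\epsilon$.
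\end{proposition}

\paragraph{The role of $\epsilon$.}
The term $\epsilon/\|X\|$ in \eqref{eq:main} is also needed. Let $\delta>1$ and $T_1\ge\delta$. The identity
\[
(\delta-1)|m_t|=(t+h)|m_t|-(t+1+h)\beta_1(t+1)|m_t|
\]
telescopes over the first gap, where it gives $\sum_t|m_t|\le\delta|X|/(\delta-1)$. Thus $\|Z_1\|\le\delta\|X\|/((\delta-1)\epsilon)$.

\paragraph{Conclusions \& Limitations.}
Log-time momentum diverges under sparse gradients because the momentum persists across a gap, while any average of the squared gradients is typically small. By Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}, the choice $\beta_2=\beta_1$ recommended in \cite{ferbach} has the best dependence on $p$ among all deterministic schedules. We have not optimized the constant $c$. As in the original theorem, divergence refers to the limit $p\to0$, and says nothing about $t\to\infty$ at fixed $p$. Rules that choose $\beta_2(t)$ from the observed gradients need not satisfy \eqref{eq:mean} and are not covered.

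\appendix

\section*{Appendix Overview}

The proof of Theorem~\ref{thm:main} uses nothing from the appendices.

\paragraph{Appendix~\ref{app:proofs}: Additional Proofs.} We prove the matching upper bound and the divergence of the iterates.

\paragraph{Appendix~\ref{app:later}: Later Gaps.} We extend the theorem to every fixed gap for i.i.d.\ gradients, and show that some such extra hypothesis is needed.

\section{Additional Proofs}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The two buffers have the same nonnegative weights: $m_t=\sum_{s\le t}w_{s,t}g_s$ and $v_t=\sum_{s\le t}w_{s,t}g_s^2$. Since $w_{t,t}=\delta/(t+\delta)$ and $\beta_1(t)\le(t-1+\delta)/(t+\delta)$, induction on $t$ gives $w_{s,t}\le\delta/(t+\delta)\le\delta/(t+1)$. In the $j$th gap only $j$ of the past gradients are nonzero, so Cauchy--Schwarz gives $m_t^2\le v_t\cdot j\delta/(t+1)$. Therefore
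\[
\|Z_j\|\le\sum_{T_j\le t<T_{j+1}}\sqrt{\frac{j\delta}{t+1}}
\le2\sqrt{j\delta}\,\big(\sqrt{T_{j+1}}-\sqrt{T_j}\big)
\le2\sqrt{j\delta}\;\frac{T_{j+1}-T_j}{\sqrt{T_{j+1}}}.
\]
The time $T_{j+1}$ is a sum of $j+1$ i.i.d.\ waiting times of mean $1/p$. By symmetry, $\E[T_{j+1}-T_j\mid T_{j+1}]=T_{j+1}/(j+1)$. Jensen's inequality now yields
\[
\E\|Z_j\|\le\frac{2\sqrt{j\delta}}{j+1}\sqrt{\frac{j+1}{p}}\le2\sqrt{\delta/p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iterates}]
For \Adam, $\theta_{T_2}=\theta_1-\gamma Z_1$. For \ADana, let $Y_t'$ be the fraction in \eqref{eq:adana}. Then
\[
\theta_{T_2}=\theta_1\prod_{r<T_2}(1-\lambda(r))-\gamma\sum_{T_1\le t<T_2}Y_t'\prod_{t<r<T_2}(1-\lambda(r)).
\]
The first product is bounded in absolute value by a constant $C_\omega$, since its factors lie in $[0,1]$ once $r\ge\omega$.

The proof of \eqref{eq:main} used only the freshness of the masks and $\E T_1\le1/(\rho p)$, so it applies to the gradients drawn by \ADana. Since $\E T_2\le2/(\rho p)$, we may add the event $T_2\le2Lk$ to \eqref{eq:events} at a further cost of $\eta$. For $k\ge2\omega$, each product in the sum is then at least $(1-\omega/k)^{2Lk}\ge e^{-4\omega L}$. In the coordinate used in that proof, $Y_t'\ge\alpha_0Y_t>0$. So, with probability at least $1-5\eta$,
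\[
\|\theta_{T_2}\|\ge\frac{\gamma\alpha_0e^{-4\omega L}\,c}{\sqrt p+\epsilon/\|X\|}-C_\omega\|\theta_1\|.
\]
The law of $X$ still does not depend on $\epsilon$, and we conclude as in Sec.~\ref{sec:proof}.
\end{proof}

\section{Later Gaps}
\label{app:later}

After the first gap, several gradients share the momentum buffer and may cancel. This is the only new issue.

\begin{proposition}[Later gaps for i.i.d.\ gradients]
Let $\delta>1$ and let the $G_t$ be i.i.d.\ and almost surely nonzero. For every fixed $j\ge2$ and every $\beta_2$, we have $\|Z_j\|\to\infty$ in probability as $(p,\epsilon)\to(0,0)$.
\end{proposition}

\begin{proof}
The variables $X_i=g_{T_i}$ are i.i.d., have a fixed law, and are independent of the arrival times. Put $x=\max_{i\le j}\|X_i\|$. Repeat Sec.~\ref{sec:proof} with $(T_j,T_{j+1})$ in place of $(T_1,T_2)$ and $L=\lceil j/\eta^2\rceil$, using $\E T_j=j/p$. Work in a coordinate where $|m_{T_j}|$ is largest. There $m_t$ keeps its sign in the gap, $v_t\le x^2u_t$, and $|m_t|\ge e^{-2\delta}\|m_{T_j}\|$ for the first $k$ steps. Hence, with probability at least $1-4\eta$,
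\[
\|Z_j\|\ge\frac{\eta e^{-2\delta}}{2}\cdot\frac{\|m_{T_j}\|/p}{x\sqrt{4Lp/\eta}+\epsilon}.
\]
It suffices to show that $m_{T_j}/p$ has a limit in law that is almost surely nonzero. The rescaled waiting times converge to independent standard exponentials, so $(pT_i)_{i\le j}$ converges in law to their partial sums $(\Gamma_i)_{i\le j}$. Taking logarithms shows that $\prod_{r=s+1}^t\beta_1(r)=(s/t)^\delta(1+O(1/s))$ as $s\to\infty$, uniformly in $t\ge s$. Thus
\[
\frac{m_{T_j}}{p}\ \xrightarrow{\ \text{law}\ }\ \delta\,\Gamma_j^{-\delta}\sum_{i\le j}\Gamma_i^{\delta-1}X_i .
\]
Given all the other variables, $\Gamma_1$ is uniform on $(0,\Gamma_2)$. Since $\delta>1$ and $X_1\neq0$, at most one value of $\Gamma_1$ makes the sum vanish.
\end{proof}

For the two examples below, take $d=1$, $\delta=2$ and $h=1$. The products of $\beta_1$ then telescope, and throughout the second gap
\begin{equation}
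\label{eq:cancel}
m_t=\frac{2\,(T_1g_{T_1}+T_2g_{T_2})}{t(t+1)}.
\end{equation}

\paragraph{Cancellation in the independent model.}
Let $G_t$ be symmetric, with $|G_t|=t$ with probability $1/(t^2+1)$ and $|G_t|=1/t$ otherwise. Then $\E G_t^2=1$, as required in \cite{ferbach}. With probability tending to one as $p\to0$, both $T_1g_{T_1}$ and $T_2g_{T_2}$ have absolute value one. Their signs are independent and fair. By \eqref{eq:cancel}, $\Pr(Z_2=0)\to1/2$, whatever $\beta_2$ and $\epsilon$ are.

\paragraph{Cancellation in the oracle model.}
Take $\epsilon=0$, $\gamma=1$, $\theta_1=0$, and $\beta_2\equiv b$ with $b\in(0,1)$ transcendental. For integers $1\le s<n$, put
\[
z(s,n)=\frac1{\sqrt{1-b}}\sum_{t=s}^{n-1}\frac{2s}{t(t+1)}\,b^{-(t-s)/2}>0 .
\]
The sum is a rational polynomial in $b^{-1/2}$, with constant term $2/(s+1)$ and degree $n-s-1$. So $z$ is injective. Define $f(\pm z(s,n))=s/n$ and $f=1$ elsewhere, and let $\mathcal O(\theta)$ return $\pm f(\theta)$ with a fair sign. This is a bounded, unbiased oracle for a constant risk. We have $|g_{T_1}|=1$ and $|\theta_{T_2}|=z(T_1,T_2)$, hence $|g_{T_2}|=T_1/T_2$. By \eqref{eq:cancel}, $\Pr(Z_2=0)=1/2$ for every $p$.

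\end{document}
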